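\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\osc}{osc}
\newcommand{\fin}{\hfill\(\Box\)\medskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{An Exponential Efficiency Loss for Approximate Maximum Likelihood in the Binomial Multifractal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Maximum Likelihood (AML), due to Czellar, Frazier and Renault (2020), aims at near-efficient estimation by matching a score computed under a false but convenient constraint. Its leading application is the binomial Markov-switching multifractal model, where the true number $k$ of volatility components is replaced by a small number $K$. For this model, with Gaussian innovations and fixed parameters, we prove that the asymptotic efficiency of AML in the least favorable direction decays exponentially in $k$. This holds for every constraint with $2\le K=o(k/\log k)$ when the score is evaluated at the constrained maximum likelihood value, even with $k$ known and optimal weighting. If $K=o(\sqrt k)$ and the auxiliary switching parameters are confined to a compact set, the efficiency is at most $b^{-k+o(k)}$, where $b>1$ is the ratio of successive switching frequencies. The Cram\'er-Rao bound, in contrast, stays bounded in a suitable parametrization. AML therefore exchanges an exponential cost in computation for an exponential cost in data.
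\end{abstract}

\section{Introduction}

Approximate Maximum Likelihood (hereafter, AML) was introduced by Czellar, Frazier and Renault (2020) (hereafter, CFR) for models that are easy to simulate and whose likelihood simplifies under an equality constraint. The score is computed under that constraint, true or not, and the structural parameters are chosen so that simulated data reproduce its observed value. Like indirect inference (Gourieroux, Monfort and Renault, 1993), the method corrects the bias of a wrong model by simulation. Unlike the efficient method of moments (Gallant and Tauchen, 1996), it uses no more statistics than there are parameters. CFR prove efficiency when the exact score is evaluated at the truth, and they argue that little should be lost when the constraint is false.

Their main application is the Markov-switching multifractal (hereafter, MSM) model of Calvet and Fisher (2004). Volatility is a product of $k$ binary components, each of which switches $b$ times less often than the one before. The filter has $2^k$ states, so CFR impose that there are only two components. In simulations with $k=4$, the standard errors of maximum likelihood are between $0.59$ and $1.03$ times those of AML. They then use AML to fit $18$ components to S\&P500 returns. The method is intended for large $k$, which is precisely where simulation cannot compare it with maximum likelihood.

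The main contribution of this paper is to make that comparison analytically. We consider any constraint that replaces $k$ by a number $K$ with $2\le K=o(k/\log k)$, and we evaluate the score at the constrained maximum likelihood value. For some linear combination of the parameters, AML then needs exponentially (in $k$) more observations than an efficient estimator to reach the same asymptotic precision. Since $K=k$ is efficient, the range of $K$ is within a logarithmic factor of the largest possible one. When $K=o(\sqrt k)$ and the auxiliary switching parameters lie in a compact set, the factor is at least $b^{k-o(k)}$. In that direction, AML learns essentially as much from a whole spell of the slowest component as an efficient estimator learns from one observation. With four matched statistics, the latter bound holds for arbitrary plug-in values in a compact set, and we give an example that attains it.

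The loss comes from the conjunction of two facts.
\begin{itemize}
\item First, two directions of the constrained score respond to the level of the slow components. Their sample averages settle down only on the time scale $b^k$, and they are almost uncorrelated with the true score.
\item Second, parsimony leaves no room to discard these two directions. CFR match five statistics, and the remaining three cannot carry the information on four parameters.
\end{itemize}

The difficulty in proving the first fact is that the pseudo-true value has no closed form and leaves every compact set as $k$ grows. We locate it by reducing the misspecified likelihood to a rounding problem for a Gaussian variable. The fitted model may also be so persistent that the usual minorization bound on the memory of its smoother is useless. We control that memory through calm periods in the data instead.

To our knowledge, no lower bound on the variance of AML in this model was available. Lux (2008) estimates the MSM model from moments of log-differences, which we borrow to bound the Fisher information. Hameedi (2026) proposes a filter of polynomial cost, a computational question distinct from ours. Bruins, Duffy, Keane and Smith (2015) observe numerically, in discrete choice models, that persistence worsens the efficiency of indirect inference with a small auxiliary model. The closest theoretical result in spirit is that of Koehler, Heckett and Risteski (2022), who tie inefficiency to slow mixing. It concerns a different estimator, Hyv\"arinen's score matching, on independent data from exponential families.

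The paper proceeds as follows. Section 2 presents the model and the measure of efficiency. Section 3 states the results, and Section 4 gives two examples. Section 5 concludes and discusses the limits of the results. Proofs are collected in Appendices A and B.

\section{Pseudo-Score Matching in the Multifractal Model}

\subsection{Model Setup}

We number the components from the fastest to the slowest. Let $(B_{j,t})_{t\in\mathbb Z}$, $j=1,\dots,k$, be independent stationary chains on $\{0,1\}$; we call the values low and high. At each date, component $j$ is renewed by a fair coin toss with probability $\gamma_j=\gamma b^{1-j}$, so it flips with probability $\gamma_j/2$. With $(u_t)$ i.i.d.\ standard normal and independent of the components, returns are
\begin{equation}\label{model}
r_t=e^{(a+cZ_t)/2}u_t,\qquad Z_t=\sum_{j=1}^k\left(B_{j,t}-\tfrac12\right).
\end{equation}
The parameter is $\theta=(a,c,\gamma,b)'\in\mathbb R\times(0,\infty)\times(0,1)\times(1,\infty)$. This is the zero-mean binomial MSM model of CFR, whose multiplier $m_0\in(1,2)$ and unconditional variance $\sigma^2$ are given by
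\[
c=\log\frac{m_0}{2-m_0},\qquad \sigma^2=E[r_t^2]=e^{a+\mu k},\qquad \mu=\log\cosh(c/2)\in(0,c/2).
\]
We write $x_t=\log r_t^2=a+cZ_t+e_t$, with $e_t=\log u_t^2$.

Throughout, $(c,\gamma,b)$ is fixed, while $a$ is arbitrary and may depend on $k$. We first let the sample size $T$ go to infinity, as CFR do, and then study the result for large $k$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ unless stated otherwise.

\subsection{Pseudo-Score Vector}

The auxiliary model is the MSM model with $K=K_k\ge2$ components. Denote its state by $X_t\in\{0,1\}^K$ and the number of its high components by $n_t$. Its parameter is $\beta=(w,\Delta,\tilde\gamma,\tilde b)'$. When $n_t=n$, the return has variance $v_n$, and component $j$ flips with probability $p_j$, where
\[
v_n=e^{w_n},\qquad w_n=w+n\Delta,\qquad p_j=\tilde\gamma\,\tilde b^{\,1-j}/2.
\]
The pair $(w,\Delta)$ is a smooth reparametrization of the auxiliary scale and multiplier.

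Let $L_T(\beta)$ be the auxiliary log-likelihood divided by $T$. Let $\langle\cdot\rangle_T$ denote expectation over the auxiliary states given $r_1,\dots,r_T$, and put $q_t=r_t^2/v_{n_t}$. Differentiation gives
\begin{equation}\label{scores}
\frac{\partial L_T}{\partial w}=\frac1{2T}\sum_{t=1}^T\langle q_t-1\rangle_T,\qquad
\frac{\partial L_T}{\partial\Delta}=\frac1{2T}\sum_{t=1}^T\langle (q_t-1)n_t\rangle_T.
\end{equation}
The pseudo-score of CFR consists of these two statistics, the derivatives in $\tilde\gamma$ and $\tilde b$, and a finite difference of the log-likelihood in $K$. It is evaluated at a preliminary estimator. By their Proposition 1, only the limit $\beta^0$ of that estimator matters for the asymptotic variance, so we work directly with $\beta^0$.

\subsection{Relative Efficiency}

Let $S_T$ be the true score of $(r_1,\dots,r_T)$ with respect to $\theta$, and let $\mathcal I_T=\Var(S_T)/T$. For a vector $\Psi_T$ of square-integrable functions of $(r_1,\dots,r_T)$, the information of Godambe (1960) is
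\[
\mathcal G_T=\frac1T\Cov(S_T,\Psi_T)\Var(\Psi_T)^{+}\Cov(\Psi_T,S_T),
\]
where $+$ denotes the Moore-Penrose inverse.

\head{Definition 1:} The efficiency of $\Psi=(\Psi_T)$ in the least favorable direction is
\[
\Eff_k(\Psi)=\limsup_{T\to\infty}\ \min_{\zeta\in\mathbb R^4\setminus\{0\}}\frac{\zeta'\mathcal G_T\zeta}{\zeta'\mathcal I_T\zeta}.
\]

The matrix $\Cov(\Psi_T,S_T)$ is the Jacobian of $\theta\mapsto E_\theta[\Psi_T]$. Hence, under the usual regularity conditions, $\lim\mathcal G_T^{-1}$ is the asymptotic variance of the estimator that matches $\Psi_T$ with optimal weights and infinitely many simulations. For four pseudo-scores, it is the variance in Proposition 4 of CFR with $H=\infty$. Other weights, or finitely many simulations, only increase it. Definition 1 also favors AML by treating $k$ as known, so that all five statistics can be spent on $\theta$. Our bounds concern $\Eff_k$ itself and need no identification or rank condition.

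\section{Asymptotic Efficiency of AML Estimators}

\subsection{The Cram\'er-Rao Bound}

One might suspect that slow components make $\theta$ hard to estimate by any method. As far as the asymptotic variance is concerned, they do not.

\head{Proposition 1:} There are constants $c_0,C>0$, depending only on $(c,\gamma,b)$, such that for all large $k$, and then for all large $T$, the eigenvalues of $\mathcal I_T$ lie in $[c_0,Ck^4]$.\fin

The reason is that log-volatility lives on a lattice. Modulo $c$, the variables $x_t$ are i.i.d., and they carry information on $a$ that no component disturbs.

\subsection{The Pseudo-True Value}

Let $F(\beta)=\lim_{T\to\infty}E[L_T(\beta)]$, where the expectation is under \eqref{model}. We consider two versions of constrained maximum likelihood.

\head{Assumption A1 (\textit{Unrestricted Fit}):} $2\le K=o(k/\log k)$, and $\beta^0$ maximizes $F$ over $\mathbb R\times[0,\infty)\times(0,1]\times[1,\infty)$.

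\head{Assumption A2 (\textit{Compact Switching Parameters}):} $2\le K=o(\sqrt k)$, and $\beta^0$ maximizes $F$ over $\mathbb R\times[0,\infty)\times\mathcal C$, where $\mathcal C$ is a fixed nonempty compact subset of $(0,1]\times[1,\infty)$.

\medskip
CFR exclude the boundary values $\Delta=0$ and $\tilde b=1$. By continuity, a maximizer over their parameter set also maximizes $F$ over the set in \textbf{Assumption A1}.

\head{Proposition 2:} For large $k$, the maxima in \textbf{Assumptions A1} and \textbf{A2} are attained. Under either assumption, the auxiliary model at $\beta^0$ satisfies
\[
w_0=a+o(k),\qquad w_K=a+\mu k+o(k),
\]
and, for large $k$, $\sigma^2/v_K\le k$ and $p_K\ge\exp(-k^3)$.\fin

Thus the lowest fitted variance is near the typical squared return, and the highest is near the mean squared return. The true log-volatility ranges over $a\pm ck/2$, which extends beyond the fitted range on both sides.

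\subsection{The Efficiency Loss}

We can now state the main result.

\head{Proposition 3:} Let $\Psi_T$ consist of at most five square-integrable statistics, two of which are the scores \eqref{scores} evaluated at $\beta^0$.
\begin{itemize}
\item[(i)] Under \textbf{Assumption A1}, there is $\kappa>0$, depending only on $b$, such that for all large $k$,
\[
\Eff_k(\Psi)\le e^{-\kappa k}.
\]
\item[(ii)] Under \textbf{Assumption A2},
\[
\Eff_k(\Psi)\le b^{-k+o(k)}.
\]
\end{itemize}
\fin

The other three statistics are arbitrary. In particular, no improvement of the finite difference in $K$ can remove the loss. Nor can it be removed by replacing those three statistics with hand-picked ones, in the manner of Calvet and Czellar (2015).

The theory of CFR allows plug-in values other than the constrained maximum likelihood value. For an exactly identified system, that freedom does not help within a compact set.

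\head{Assumption A3 (\textit{Arbitrary Plug-In}):} $2\le K=o(\sqrt k)$, and $\beta^0$ is any value, possibly depending on $k$ and $\theta$, with $(\Delta,\tilde\gamma,\tilde b)$ in a fixed compact subset of $[0,\infty)\times(0,1]\times[1,\infty)$.

\head{Proposition 4:} Let $\Psi_T$ consist of four square-integrable statistics, one of which is $\partial L_T(\beta^0)/\partial w$. Under \textbf{Assumption A3}, $\Eff_k(\Psi)\le b^{-k+o(k)}$.\fin

\section{Examples}

\subsection{Example 1: \textit{The Two-Component Constraint}}

Take $K=2$ and the five-dimensional pseudo-score of CFR at the constrained maximum likelihood value. By \textbf{Propositions 1} and \textbf{3}, the smallest eigenvalue of $\mathcal G_T$ is asymptotically at most $Ck^4e^{-\kappa k}$. Whenever the matching estimator has the usual sandwich variance, at least one of $a,c,\gamma,b$ therefore has asymptotic variance at least $e^{\kappa k}/(4Ck^4)$, for every weighting matrix. If the search over $(\tilde\gamma,\tilde b)$ is confined to a fixed compact set, this becomes $b^{k-o(k)}$. The Cram\'er-Rao bound for each of the four parameters is at most $1/c_0$.

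\subsection{Example 2: \textit{Constant Auxiliary Volatility}}

The exponent in \textbf{Proposition 4} cannot be improved in general. Take $\Delta=0$, so that $\partial L_T/\partial w$ is an affine function of the mean squared return. Complete it with the sample means of
\begin{equation}\label{vario}
V_{l,t}=(x_t-x_{t-l})^2,\qquad l=1,2,3.
\end{equation}

\head{Proposition 5:} If $b\ge1+(m_0-1)^2$, these four statistics satisfy $\Eff_k(\Psi)=b^{-k+o(k)}$.\fin

The condition holds whenever $b\ge2$. It also holds at the empirical estimates of CFR, $m_0=1.2708$ and $b=1.5663$.

\section{Conclusion}

In the Gaussian binomial MSM model, the near-efficiency that AML displays with few components does not extend to many. Matching the pseudo-score at the constrained maximum likelihood value loses an exponential factor for every constraint with $2\le K=o(k/\log k)$. The cause is the combination of a false constraint with parsimony: two of the five matched directions are dominated by slow fluctuations in volatility, and too few directions remain.

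The results have three limits. First, they are asymptotic in $k$ and give no numerical verdict at $k=18$. Our value of $\kappa$ is very small, and the constant $c_0$ obtained from the lattice structure can be very small too. Second, they concern the least favorable direction and do not say which parameter suffers. Third, we do not know whether the rate $b^{-k+o(k)}$ holds under \textbf{Assumption A1}, and we prove sharpness only for the class in \textbf{Proposition 4}.

\section*{References}
{\small\parindent0pt\parskip3pt

Bretagnolle, J. and P. Massart (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Annals of Probability} 17.

Bruins, M., J. Duffy, M. Keane and A. Smith (2015). Generalized indirect inference for discrete choice models. arXiv:1507.06115.

Calvet, L. and V. Czellar (2015). Through the looking glass: indirect inference via simple equilibria. \emph{Journal of Econometrics} 185.

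Calvet, L. and A. Fisher (2004). How to forecast long-run volatility: regime switching and the estimation of multifractal processes. \emph{Journal of Financial Econometrics} 2.

Czellar, V., D. Frazier and E. Renault (2020). Approximate maximum likelihood for complex structural models. arXiv:2006.10245; later published in the \emph{Journal of Econometrics}. We follow the 2020 numbering.

Douc, R., E. Moulines and T. Ryd\'en (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Annals of Statistics} 32.

Gallant, A. R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.

Godambe, V. (1960). An optimum property of regular maximum likelihood estimation. \emph{Annals of Mathematical Statistics} 31.

Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8.

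Hameedi, D. (2026). From exponential to polynomial: an exact filter for high-dimensional MSM models. arXiv:2608.22864.

Kendall, D. G. (1974). Hunting quanta. \emph{Philosophical Transactions of the Royal Society A} 276.

Koehler, F., A. Heckett and A. Risteski (2022). Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

Lux, T. (2008). The Markov-switching multifractal model of asset returns: GMM estimation and linear forecasting of volatility. \emph{Journal of Business and Economic Statistics} 26.

Peierls, R. (1936). On Ising's model of ferromagnetism. \emph{Proceedings of the Cambridge Philosophical Society} 32.

}

\appendix

\section{Proofs of Main Results}

Multiplying the returns by $e^{-a/2}$ and shifting $w$ accordingly, we take the true value of $a$ to be zero. Then $\sigma^2=e^{\mu k}$. The letters $C$ and $c_0$ denote positive constants that do not depend on $k$ or $T$ and may change from line to line. We always take $k$ large.

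\subsection{Proof of Proposition 1}

On any interval of dates, the score of the complete data $(B_t,r_t)$ is a sum of martingale differences. Their entries are $(u_t^2-1)/2$ for $a$, $Z_t(u_t^2-1)/2$ for $c$, and
\[
\sum_{j=1}^k\frac{1\{B_{j,t}\ne B_{j,t-1}\}-\gamma_j/2}{1-\gamma_j/2}\,\nabla_{(\gamma,b)}\log\gamma_j
\]
for $(\gamma,b)$, the last being absent at the first date. The term at date $t$ thus has norm at most
\begin{equation}\label{complete}
Ck^2(1+u_t^2).
\end{equation}
Since $S_T$ is the conditional expectation of the complete score given the returns, the upper bound follows.

For the lower bound, it suffices to find four statistics whose sums have variance at most $CT$ and whose means have a Jacobian with bounded inverse. The Cauchy-Schwarz inequality then gives the claim.

The first is a periodic statistic of the kind used by Kendall (1974). Let $\omega=2\pi/c$ and
\[
\chi=E[e^{\mathrm i\omega e_t}]=2^{\mathrm i\omega}\,\Gamma(\tfrac12+\mathrm i\omega)/\sqrt\pi\ne0.
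\]
Since $Z_t-k/2$ is an integer, the variables $\sin\{\omega(x_t-ck/2)-\arg\chi\}$ are i.i.d.\ and bounded. Under parameters $(a',c',\gamma',b')$, their mean is $|\chi|\sin(\omega a')\{-\cos(\pi c'/c)\}^k$. Its gradient at the truth is $(\omega|\chi|,0,0,0)$.

The other three are those in \eqref{vario}. Write $x_t-x_{t-l}=\sum_{j=0}^k\xi_{j,t}$, with $\xi_{0,t}=e_t-e_{t-l}$ and $\xi_{j,t}=c(B_{j,t}-B_{j,t-l})$. These processes are independent and centered. Set $\gamma_0=1$. From $\Cov(B_{j,0},B_{j,t})=(1-\gamma_j)^{|t|}/4$ we get $\sum_t|\Cov(\xi_{j,0},\xi_{j,t})|\le C\gamma_j$. Hence the sums $\sum_t\xi_{i,t}\xi_{j,t}$, $i<j$, which are uncorrelated, have variances at most $CT\gamma_i\gamma_j$. Each process $(\xi_{j,t}^2)_t$ is $l$-dependent, because flips are i.i.d., and has variance at most $C\gamma_j$. Therefore $\Var(\sum_tV_{l,t})\le CT$.

Moreover,
\[
E[V_{l,t}]=2\Var(e_t)+\frac{c^2}2\sum_{j=1}^k\{1-(1-\gamma_j)^l\}.
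\]
These three means are a fixed invertible affine function of $c^2\sum_{j=1}^k\gamma_j^l$, $l=1,2,3$. As $k\to\infty$, the latter converge, with their derivatives, to $c^2\gamma^l/(1-b^{-l})$. The logarithmic gradients of these limits in $(c,\gamma,b)$ are
\[
\left(\frac2c,\ \frac l\gamma,\ -\frac{l}{b(b^l-1)}\right),\qquad l=1,2,3.
\]
They are linearly independent, since
\[
\frac1{b-1}-\frac4{b^2-1}+\frac3{b^3-1}=\frac{b(b-1)}{(b+1)(b^2+b+1)}\ne0.
\]
The Jacobian of the four means therefore converges to a nonsingular matrix.\fin

\subsection{Smoothing in the Auxiliary Model}

By the \emph{posterior} on an interval of dates we mean the auxiliary law of the states given the returns on that interval. It gives each path a weight proportional to
\begin{equation}\label{weight}
\prod_{j=1}^K\left(\frac{p_j}{1-p_j}\right)^{\text{number of flips of }j}\ \prod_te^{-(w_{n_t}+q_t)/2}.
\end{equation}
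Put $\ell=\log(1/p_K)$. Reversing one component on a block of consecutive dates adds at most two flips, so it multiplies the first product by at least $e^{-2\ell}$. Removing flips never decreases that product. The next lemma compares weights in the manner of Peierls (1936).

\head{Lemma 1:} Let $\Delta\ge5$. The following posterior bounds hold, also conditionally on any states outside the date or block concerned.
\begin{itemize}
\item[(a)] The mean of $q_t1\{n_t<K\}$ is at most $4K(2\ell+\Delta/2+\log K)$.
\item[(b)] If $r_t^2/v_K\ge4\ell+\Delta+4$, component $K$ is low at $t$ with probability at most $e^{-2}$.
\item[(c)] If $r_s^2\le v_0$ on a block of $R$ dates, a given component is high throughout the block with probability at most $e^{2\ell-(\Delta-1)R/2}$.
\item[(d)] If $r_s^2\le v_0$ for $|s-t|\le R$, then $n_t>0$ with probability at most
\[
CKe^{-\Delta/2}+2Ke^{2\ell-(\Delta-1)R/2}.
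\]
\end{itemize}

\noindent\textit{Proof.} (a) Fix $n<K$, and let $q=r_t^2/v_n$ and $A=2\ell+\Delta/2+\log K\ge1$. On $\{n_t=n\}$, raise the first low component at date $t$. This map is at most $K$-to-one and multiplies the weight by at least $e^{-2\ell-\Delta/2+q/4}$. So $q\Pr(n_t=n)\le q\min(1,e^{A-q/4})\le4A$. Now sum over $n$.

(b) Raising component $K$ at $t$ is injective. It multiplies the weight by at least $\exp\{-2\ell-\Delta/2+r_t^2/(2v_K)\}\ge e^2$.

(c) When $r_s^2\le v_0$, we have $q_s\le1$ in every state. Lowering a component at date $s$ then multiplies the second product in \eqref{weight} by at least $e^{(\Delta-1)/2}$. Lower it on the whole block.

(d) Suppose that component $j$ is high at $t$, and consider its maximal high run containing $t$. If the run reaches $t-R$ or $t+R$, apply (c). Otherwise, lowering the run removes two flips. A given run of length $i$ thus has probability at most $e^{-(\Delta-1)i/2}$, and at most $i$ such runs contain $t$. Sum over $i$ and $j$.\fin

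For a function $f(r_t,n_t)$ and $m\ge1$, let $\osc_t(m)$ be the range, over all boundary states $X_{t-m}$ and $X_{t+m}$, of the posterior mean of $f$ given those states. Posterior means of $f$ on any two intervals containing $[t-m,t+m]$ differ by at most $\osc_t(m)$.

All auxiliary transition probabilities are at least $\eta=\prod_jp_j$. Given the right boundary state, the posterior is a Markov chain. Its kernels have the form $P(y,y')H(y')/\sum_{y''}P(y,y'')H(y'')$, where $P$ is the auxiliary transition matrix and $H\ge0$, so they dominate $\eta H(y')/\sum_{y''}H(y'')$. Each step thus contracts total variation by $1-\eta$, as in Douc, Moulines and Ryd\'en (2004). The same is true in reversed time. Changing one boundary state at a time gives
\begin{equation}\label{doeblin}
\osc_t(m)\le2(1-\eta)^{m-1}\osc_t(1).
\end{equation}

The same argument applies to flip indicators. For fixed $k$, posterior means therefore converge geometrically fast, locally uniformly in $\beta$, to stationary limits as the interval grows. The log-likelihood is additive over adjacent intervals up to a bounded error, so $F$ exists. It follows that $F$ is continuously differentiable, with gradient $\lim_TE[\nabla L_T]$.

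\subsection{Proof of Proposition 2}

We need a fact about rounding. For $Y$ standard normal with density $\varphi$, let $A(t,d)$ be the expected distance from $Y$ up to the next point of the grid $t+d\mathbb Z$. Let $\lambda(d)=\min_tA(t,d)$.

\head{Lemma 2:} The function $\lambda$ is increasing. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that
\[
\lambda((1+\varepsilon)d)-\lambda(d)\ge c_\varepsilon\min\left\{d,\ [\log(2+d)]^{-1/2}\right\}\qquad\text{for all }d>0.
\]

\noindent\textit{Proof.} Put $t_n=t+nd$, $P_n=\Pr(t_{n-1}<Y\le t_n)$ and $\varpi_n=d\varphi(t_n)$. Then $A=\sum_nt_nP_n$, and
\[
\partial_tA=1-\sum_n\varpi_n,\qquad \partial_dA=\sum_nn(P_n-\varpi_n).
\]
The function $\lambda$ is locally Lipschitz, and almost everywhere its derivative equals $\partial_dA$ at a minimizing $t$. At such a $t$, $\varpi$ is a probability distribution. The ratio
\[
P_n/\varpi_n=\frac1d\int_0^de^{t_ny-y^2/2}\,dy
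\]
is strictly increasing in $n$. As $\partial_dA$ is the covariance of $n$ and $P_n/\varpi_n$ under $\varpi$,
\[
\partial_dA=\sum_{i<n}\varpi_i\varpi_n(n-i)\left(\frac{P_n}{\varpi_n}-\frac{P_i}{\varpi_i}\right)\ge\varpi_0P_1-\varpi_1P_0>0.
\]
Index the grid so that $|t_0|\le d/2$. By continuity, the last expression is bounded away from zero for $d$ in a compact subset of $(0,\infty)$.

For large $d$, we have $\sum_{n\ne0}\varpi_n\le Cd\varphi(d/2)$. Hence $\varpi_0\ge1/2$ and $|t_0|\le C\sqrt{\log d}$. Since $P_1\ge c_0\varphi(t_0)/(1+|t_0|)$, it follows that $\partial_dA\ge c_0/(d\sqrt{\log d})$. Integration proves the claim for $d$ bounded away from zero.

Finally, integration by parts gives $|A(t,d)-d/2|\le Cd^2$ uniformly in $t$. This proves the claim for small $d$.\fin

Let $h(y)=e^y-y-1$. The auxiliary density of $r_t$ in a state with $n_t=n$ is $(2\pi)^{-1/2}\exp\{-[x_t+1+h(x_t-w_n)]/2\}$. Maximizing $F$ therefore amounts to minimizing
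\[
\Phi(\beta)=-\lim_{T\to\infty}\frac2T\,E\log\sum_{\text{paths}}\Pr\nolimits_\beta(\text{path})\exp\Big\{-\frac12\sum_{t=1}^Th(x_t-w_{n_t})\Big\}.
\]
Write $x=x_0$ and $s=c\sqrt k/2$. Tusn\'ady's inequality (Bretagnolle and Massart, 1989) states that a binomial $(k,1/2)$ variable $N$ can be coupled with $Y$ so that $|N-k/2-\sqrt kY/2|\le1+Y^2/8$. Since $e_0$ has exponential tails, we obtain a coupling with
\begin{equation}\label{coupling}
\Pr(|x-sY|>z)\le k^{-3},\qquad z=C\log k.
\end{equation}
We take $C$ large enough that $h(z)\ge k^4$ as well. Let $\tau_k=\log k$ under \textbf{Assumption A1}, and $\tau_k=K+\log k$ under \textbf{Assumption A2}.

\paragraph{Step 1: A competitor.} Fix $\varepsilon\in(0,1)$ and put $\Delta'=(1+\varepsilon)\mu k/K$. Take a grid of spacing $\Delta'$ that is optimal for $sY$, and shift it up by $z$. By \eqref{coupling}, the mean distance from $x$ up to this grid is at most $s\lambda(\Delta'/s)+2z+1$. Let $w'_0$ be the smallest grid point that is at least $-\varepsilon\mu k$, and let $w'_n=w'_0+n\Delta'$. Then $w'_K\ge\mu k$.

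Let $n(x)$ be the least $n\in\{0,\dots,K\}$ with $w'_n\ge x$, or $K$ if there is none. We bound $h(x-w'_{n(x)})$ on three regions.
\begin{itemize}
\item For $-\varepsilon\mu k\le x\le w'_K$, it is at most the distance up to the grid, since $h(-y)\le y$ for $y\ge0$.
\item For $x>w'_K$, it is at most $e^{x-w'_K}$, whose mean is at most one.
\item For $x<-\varepsilon\mu k$, it is at most $\Delta'+|x|$. This region has exponentially small probability and contributes $o(1)$.
\end{itemize}
In the sum defining $\Phi$, keep only the path on which exactly the first $n(x_t)$ components are high at each date $t$. Its expected negative log-probability per date is asymptotically at most
\[
2\sum_jp_j+\ell\left(1+E|x_1-x_0|/\Delta'\right),\qquad\text{where }E|x_1-x_0|\le C.
\]
This is $O(\tau_k)$ if we choose $(\tilde\gamma,\tilde b)=(1/K,1)$ under \textbf{Assumption A1}, and any point of $\mathcal C$ under \textbf{Assumption A2}. Hence
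\begin{equation}\label{upper}
\Phi(\beta^0)\le s\lambda(\Delta'/s)+C\tau_k\le Ck^{2/3}.
\end{equation}
The last inequality follows by using a grid through the point $k^{2/3}$ to bound $s\lambda(\Delta'/s)$.

\paragraph{Step 2: The variances.} At $\beta^0$, let $W$ be the value among $w_0,\dots,w_K$ that minimizes $h(x-w_n)$. Then $\Phi(\beta^0)\ge E[h(x-W)]$. We have $h(y)\ge-y-1$ for all $y$, and $h(y)\ge e^y/2$ for $y\ge2$. With \eqref{upper}, these inequalities give
\begin{equation}\label{ends}
w_0\le Ck^{2/3},\qquad \sigma^2/v_K=E[e^{x-w_K}]\le e^2+2\Phi(\beta^0)\le k.
\end{equation}

Suppose that $\Delta\ge(1+\varepsilon)\Delta'$. Put $\bar\Delta=\Delta/\lceil\Delta/k^2\rceil$, so that $(1+\varepsilon)\Delta'\le\bar\Delta\le k^2$ and $W\in w+\bar\Delta\mathbb Z$. By \eqref{coupling} and Markov's inequality, outside an event of probability at most $2k^{-3}$ we have both $|x-sY|\le z$ and $x-W\le z$. In that case,
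\[
0\le W+2z-sY\le h(x-W)+1+3z.
\]
On the exceptional event, the distance from $sY$ up to the grid $w+2z+\bar\Delta\mathbb Z$ is still at most $k^2$. Therefore $s\lambda(\bar\Delta/s)\le\Phi(\beta^0)+C\log k$. With $d=\Delta'/s$, Lemma 2 and \eqref{upper} imply
\[
c_\varepsilon s\min\left\{d,[\log(2+d)]^{-1/2}\right\}\le C\tau_k.
\]
Under \textbf{Assumption A1}, the left side is at least $c_0\min\{k/K,\sqrt{k/\log k}\}$, which is of larger order than $\log k$. Under \textbf{Assumption A2}, $d\to\infty$ and $K\le Cs/d$, so it is also of larger order than $K$. Both cases are contradictory.

Thus $K\Delta\le(1+\varepsilon)^2\mu k$ for large $k$. Since $\varepsilon$ is arbitrary, \eqref{ends} yields $w_0=o(k)$ and $w_K=\mu k+o(k)$. In particular,
\begin{equation}\label{spacing}
\Delta\le Ck,\qquad \Delta/\log k\to\infty.
\end{equation}

\paragraph{Step 3: The switching probabilities.} Under \textbf{Assumption A2}, $\ell=O(K)$, so consider \textbf{Assumption A1}. Let $f_j$ be the expectation of the limiting posterior probability that component $j$ flips at a given date. If $\tilde b>1$, decreasing $\tilde b$ cannot increase $F$, and so
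\[
\sum_j(j-1)\frac{f_j-p_j}{1-p_j}\le0.
\]
If $\tilde b=1$ and $\tilde\gamma<1$, increasing $\tilde\gamma$ gives $\sum_j(f_j-p_j)\le0$ in the same way. If $\tilde b=\tilde\gamma=1$, then $\ell=\log2$ and we are done. In the first two cases, since $p_K\ge p_2^{K-1}$,
\begin{equation}\label{flips}
f_K\le Kp_2\le Ke^{-\ell/K}.
\end{equation}

Let $R'=\lceil\ell\rceil+1$, and let $\mathcal E$ be the event that $r_0^2/v_K\ge4\ell+\Delta+4$ and $r_t^2\le v_0$ for $1\le t\le R'$. On $\mathcal E$, Lemma 1(b) and (c) show that component $K$ flips between dates $0$ and $R'$ with posterior probability at least $1/2$. Hence $2R'f_K\ge\Pr(\mathcal E)$.

The following events under the true model together imply $\mathcal E$.
\begin{itemize}
\item All components are high at date $0$. Those with $j>k/4$ flip at date $1$ and then stay low through date $R'$. This has probability at least $\exp(-Ck^2-CR'b^{-k/4})$.
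\item $u_t^2\le e^{ck/8}$ for $1\le t\le R'$, so that $x_t\le-ck/8\le w_0$. This has probability at least $\exp(-2R'e^{-ck/8})$.
\item $u_0^2\ge y$, where $y=(4\ell+\Delta+4)e^{w_K-ck/2}$. This has probability at least $c_0e^{-y}$.
\end{itemize}
These events are independent. Since $\mu<c/2$, we get $-\log\Pr(\mathcal E)\le Ck^2+\ell e^{-c_0k}$. Comparison with \eqref{flips} gives
\[
\ell/K\le\log\{2K(\ell+2)\}+Ck^2+\ell e^{-c_0k}.
\]
It follows that $\ell\le CKk^2\le k^3$.

\paragraph{Step 4: Existence.} For fixed $\varepsilon$, Step 2 confines $(w,\Delta)$ to a bounded set for every $\beta$ that is at least as good as the competitor. So the maximum is attained under \textbf{Assumption A2}. It is also attained under \textbf{Assumption A1} once we add a constraint $\ell\le M_k$, for any sequence $M_k\ge k^3$. Step 3 uses only variations that decrease $\ell$, so these constrained maximizers satisfy $\ell\le k^3$ for large $k$, whatever the sequence. Hence, for large $k$, the unconstrained supremum is the maximum over $\{\ell\le k^3\}$.\fin

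\subsection{Proofs of Propositions 3 and 4}

The first lemma compares the variance of a smoothed statistic with its covariance with the true score. Let $f(r_t,n_t)$ be affine in $r_t^2$. Suppose that its posterior mean given $X_{t-1}$ and $X_{t+1}$ is always at most $D(1+r_t^2/\sigma^2)$ in absolute value. Let $\psi_t^{(m)}$ be its posterior mean on $[t-m,t+m]$, and define
\[
Y_T=\sum_{t=1}^T\langle f(r_t,n_t)\rangle_T,\qquad
\delta(m)=\|\osc_0(m)\|_{L^2},\qquad
\rho(m)=\sum_{i\ge0}(2^im+b^k)^{1/2}\,\delta(2^im).
\]
For $1\le J<k$, let $N_t$ count the high components among the $J$ slowest true ones. Let $g(n)$ be the conditional mean of $\psi_0^{(m)}$ given that these $J$ components are constant on $[-m,m]$ and that $n$ of them are high.

\head{Lemma 3:} For $1\le m\le b^k$,
\begin{align}
\big|E[g(N_0)]-E[\psi_0^{(m)}]\big|&\le CDm(2b)^Jb^{-k},\label{mean}\\
\liminf_{T\to\infty}\frac{\sd(Y_T)}{\sqrt T}&\ge c_0\{b^{k-J}\Var g(N_0)\}^{1/2}-CD\{m(4b)^J\}^{1/2}-C\rho(m),\label{noise}\\
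\limsup_{T\to\infty}\ \sup_{\zeta\ne0}\frac{|\Cov(Y_T,\zeta'S_T)|}{\sqrt T\,\sd(\zeta'S_T)}&\le Ck^2mD+C\rho(m).\label{signal}
\end{align}
The limits in $T$ are uniform over $f$ in a bounded subset of a finite-dimensional space.

\medskip\noindent\textit{Proof.} The chain $(B_t,u_t)$ has maximal correlation $(1-\gamma_k)^i$ at lag $i$. Hence, if $\xi_t$ is a fixed function of this chain on $[t-m',t+m']$,
\begin{equation}\label{window}
\Var\Big(\sum_{t=1}^T\xi_t\Big)\le CT(m'+b^k)E[\xi_0^2].
\end{equation}
Apply this to each difference $\psi_t^{(2^{i+1}m)}-\psi_t^{(2^im)}$, whose $L^2$ norm is at most $\delta(2^im)$. By \eqref{doeblin}, $Y_T-\sum_t\psi_t^{(\infty)}$ stays bounded in $L^2$ as $T\to\infty$. Therefore
\begin{equation}\label{remainder}
\limsup_{T\to\infty}\ T^{-1/2}\sd\Big(Y_T-\sum_{t=m+1}^{T-m}\psi_t^{(m)}\Big)\le C\rho(m).
\end{equation}

For $m<t\le T-m$, we have $\Cov(\psi_t^{(m)},S_T)=\nabla_\theta E_\theta[\psi_t^{(m)}]$. This equals the expectation of $\psi_t^{(m)}$ times the complete score on $[t-m,t+m]$. By \eqref{complete}, and since $E[(1+r_t^2/\sigma^2)(1+u_{t'}^2)]\le6$ for all $t'$, its norm is at most $Ck^2mD$. \textbf{Proposition 1}, \eqref{remainder} and the Cauchy-Schwarz inequality now give \eqref{signal}.

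Next, write the conditional mean of $\psi_t^{(m)}$, given the entire paths of the $J$ slowest components, as $g(N_t)+\xi_t$. Given those paths, the mean of $r_t^2/\sigma^2$ is at most $2^J$, so $|\xi_t|\le CD2^J$. Also, $\xi_t=0$ unless one of those components flips in $[t-m,t+m]$, an event of probability at most $Cmb^{J-k}$. This proves \eqref{mean}. With \eqref{window}, it also gives $\Var(\sum_t\xi_t)\le CTD^2m(4b)^J$.

The chain of the $J$ slowest components is reversible, with all eigenvalues at least $\varrho=\prod_{j>k-J}(1-\gamma_j)$. Thus $\Cov(g(N_0),g(N_t))\ge\varrho^{|t|}\Var g(N_0)$, where $1-\varrho\le Cb^{J-k}$. So $\Var(\sum_tg(N_t))\ge c_0Tb^{k-J}\Var g(N_0)$ for large $T$. Taking a conditional expectation cannot increase the variance, so the triangle inequality and \eqref{remainder} give \eqref{noise}. The boundary terms neglected above are linear in $f$, which gives the uniformity.\fin

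We now specialize to \textbf{Assumption A1} or \textbf{A2}, and to
\begin{equation}\label{family}
f=\alpha Q+\alpha'U,\qquad Q=q_t-1,\qquad U=(q_t-1)(1-n_t/K),\qquad\alpha^2+\alpha'^2=1.
\end{equation}
The corresponding sums $Y_T$ span the same space as the scores \eqref{scores}. By Lemma 1(a) and \textbf{Proposition 2}, the posterior means $\bar Q$ and $\bar U$ given $X_{t-1}$ and $X_{t+1}$ satisfy
\begin{equation}\label{envelope}
|\bar U|\le k^4,\qquad|\bar Q-r_t^2/v_K|\le k^4.
\end{equation}
We may therefore take $D=2k^4$, and $\osc_t(1)\le4k^4$. By \eqref{spacing}, $(w,\Delta)$ is an interior maximizer. The first-order conditions give $E[\psi_0^{(\infty)}]=0$, and so
\begin{equation}\label{foc}
|E[\psi_0^{(m)}]|\le\delta(m).
\end{equation}

Set $R=k^3$, and call a block of $2R+1$ dates \emph{calm} if $r_t^2\le v_0$ throughout. By Lemma 1(d) and \eqref{spacing}, all auxiliary components are low at the center of a calm block with posterior probability $1-o(1)$, whatever the states outside the block.

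The next lemma shows that no combination in \eqref{family} is insensitive to the slow components.

\head{Lemma 4:} Fix $\varepsilon\in(0,1)$, and let $J=\lceil\varepsilon k\rceil$ and $m>R$. Under \textbf{Assumption A1} or \textbf{A2}, for large $k$, every $f$ in \eqref{family} satisfies $\max\{|g(0)|,|g(J)|\}\ge2/3$.

\medskip\noindent\textit{Proof.} Write $g=\alpha g_Q+\alpha'g_U$. Suppose that the $J$ slowest components stay low. By Hoeffding's inequality, $x_t\le-c\varepsilon k/4$ for all $|t|\le R$, except with exponentially small probability. Since $w_0=o(k)$, the block is then calm, and $q_0=o(1)$ in every state. With \eqref{envelope}, this gives $g_U(0)=-1+o(1)$. The bounds \eqref{envelope} also give
\[
|g_Q(0)|\le2k^4,\qquad|g_U(J)|\le k^4,\qquad g_Q(J)\ge m_0^J\sigma^2/v_K-k^4.
\]
The last quantity grows exponentially, because $\sigma^2/v_K=e^{o(k)}$ by \textbf{Proposition 2}. If $|\alpha|\le1/(8k^4)$, then $|g(0)|\ge3/4-o(1)$. Otherwise, $|g(J)|\ge g_Q(J)/(8k^4)-k^4\to\infty$.\fin

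Under \textbf{Assumption A1}, $\eta$ may be too small for \eqref{doeblin} to be useful. Calm blocks provide a substitute. Let
\[
\varepsilon_1=\min\{1/100,\ \sqrt{\log b}/80\},\qquad\kappa_1=\varepsilon_1^2.
\]

\head{Lemma 5:} Under \textbf{Assumption A1}, uniformly over \eqref{family}, $\rho(\lceil b^{k/4}\rceil)\le b^{k/2}e^{-\kappa_1k/2+o(k)}$.

\medskip\noindent\textit{Proof.} Fix the right boundary state $X_m$. From any state just before a calm block in $(-m,0)$, the posterior chain is in the all-low state at the center of that block with probability at least $1/2$. Each disjoint calm block thus halves the total variation effect of $X_{-m}$ on $(X_{-1},X_1)$. The same holds on the other side. By stationarity,
\begin{equation}\label{calm}
\delta(m)^2\le Ck^8E[2^{-\mathcal N}],
\end{equation}
where $\mathcal N$ is the largest number of disjoint calm blocks in $[1,m-1]$.

Fix $\varepsilon\in(0,1/100]$ and $i\in\{\lfloor k/8\rfloor,k\}$. Consider the blocks of length $2R+1$ centered at multiples of $M_i=\lceil kb^i\rceil$. At least $m/M_i-2$ of them fit in $[1,m-1]$.

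Call a block \emph{spoiled} if $\sum_{j>i}(B_{j,t}-1/2)>\varepsilon k$ at one of its dates. This has probability at most $(2R+1)e^{-2\varepsilon^2k}$, and it is impossible if $i=k$.

Call a block \emph{successful} if the following three conditions hold:
\begin{itemize}
\item $\sum_{j\le i}(B_{j,t}-1/2)\le-3\varepsilon k$ at its first date;
\item no component with $\varepsilon k<j\le i$ flips within the block;
\item $e_t\le c\varepsilon k/2$ throughout the block.
\end{itemize}
On a successful block that is not spoiled, $x_t\le-c\varepsilon k/2\le w_0$, so the block is calm.

Between consecutive blocks, all components $j\le i$ are renewed with probability $1-o(1)$. They are then fair coins, independent of the past. A binomial $(i,1/2)$ variable takes any value $y\in\{0,\dots,i\}$ with probability at least $(i+1)^{-1}\exp\{-4(y-i/2)^2/i\}$. The second and third conditions are independent of the first and have probability $1-o(1)$. Hence, given the earlier blocks, each block is successful with probability at least $p_*=e^{-400\varepsilon^2k}$.

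Successes are independent of the components $j>i$. By Markov's inequality, more than half of the blocks are spoiled with probability at most $2(2R+1)e^{-2\varepsilon^2k}$. Therefore
\begin{equation}\label{trials}
E[2^{-\mathcal N}]\le1\{i<k\}\,2(2R+1)e^{-2\varepsilon^2k}+2\exp\{-p_*m/(4M_i)\}.
\end{equation}

First take $i=\lfloor k/8\rfloor$ and $\varepsilon=\varepsilon_1$, so that $p_*\ge b^{-k/16}$. Then \eqref{calm} and \eqref{trials} give $\delta(m)\le e^{-\kappa_1k+o(k)}$, uniformly in $m\ge b^{k/4}$. Next take $i=k$ and $\varepsilon=\varepsilon_1/20$. They give $\delta(m)\le Ck^4e^{-m/(8m_*)}$, where $m_*=M_ke^{\kappa_1k}$.

In the sum defining $\rho$, use the first bound for the $O(k)$ windows of size at most $k^2m_*$. Each contributes at most $b^{k/2}e^{-\kappa_1k/2+o(k)}$. By the second bound, the remaining terms sum to $o(1)$.\fin

\paragraph{Proof of Proposition 3.} Let $J=\lceil\varepsilon k\rceil$. We choose $m$ and $\varepsilon$ as follows.
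\begin{itemize}
\item Under \textbf{Assumption A1}, take $m=\lceil b^{k/4}\rceil$ and define $\varepsilon$ by $(2b)^\varepsilon=e^{\kappa_1/4}$. Lemma 5 bounds $\rho(m)$.
\item Under \textbf{Assumption A2}, $\eta\ge e^{-CK^2}=e^{-o(k)}$. Take $m=\lceil k^4/\eta\rceil=e^{o(k)}$ and any $\varepsilon>0$ with $(8b^2)^\varepsilon<b$. Then \eqref{doeblin} gives $\rho(m)=o(1)$.
\end{itemize}
In both cases $\delta(m)\le b^{-k/2}\rho(m)=o(1)$, so \eqref{mean} and \eqref{foc} give $E[g(N_0)]=o(1)$. The values $0$ and $J$ of $N_0$ each have probability $2^{-J}$, so Lemma 4 gives $\Var g(N_0)\ge2^{-J}/4$. The first term in \eqref{noise} then dominates the other two, and
\[
\liminf_{T\to\infty}T^{-1/2}\sd(Y_T)\ge c_0b^{k/2}(2b)^{-J/2},
\]
uniformly over \eqref{family}. In particular, for large $T$, the two centered scores span a space $\mathcal W$ of dimension two.

By \eqref{signal}, the largest squared correlation between an element of $\mathcal W$ and a true score $\zeta'S_T$ has upper limit at most
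\begin{equation}\label{corr}
C\{k^2mD+\rho(m)\}^2(2b)^Jb^{-k}.
\end{equation}
Let $\mathcal V$ be the span of the centered entries of $\Psi_T$. The orthogonal complement of $\mathcal W$ in $\mathcal V$ has dimension at most three. So there is a nonzero $\zeta\in\mathbb R^4$ for which $\zeta'S_T$ is orthogonal to that complement. The projection of $\zeta'S_T$ on $\mathcal V$, whose variance is $T\zeta'\mathcal G_T\zeta$, then equals its projection on $\mathcal W$. Hence \eqref{corr} bounds $\Eff_k(\Psi)$.

Under \textbf{Assumption A1}, \eqref{corr} is at most $e^{-3\kappa_1k/4+o(k)}$. This proves (i) with $\kappa=\kappa_1/2$. Under \textbf{Assumption A2}, it is at most $(2b)^{\varepsilon k}b^{-k+o(k)}$ for every small $\varepsilon>0$. This proves (ii).\fin

\paragraph{Proof of Proposition 4.} Take $f=q_tv_K/\sigma^2$, so that $Y_T$ is an affine function of $\partial L_T/\partial w$. In every state,
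\[
r_t^2/\sigma^2\le f\le Dr_t^2/\sigma^2,\qquad D=e^{K\Delta}=e^{o(k)}.
\]
Choose $m$ and $J$ as under \textbf{Assumption A2}. Since $\|\osc_0(1)\|_{L^2}\le e^{Ck}$, \eqref{doeblin} again gives $\rho(m)=o(1)$. Moreover, $g(J)\ge m_0^J$ while $E[g(N_0)]\le D$, so $\Var g(N_0)\ge2^{-J}/4$.

Lemma 3 now gives the bound \eqref{corr} for the line $\mathcal W$ spanned by the centered $Y_T$. With four statistics, the complement of $\mathcal W$ again has dimension at most three, and the proof ends as before.\fin

\section{Details for Example 2}

We prove \textbf{Proposition 5}. The upper bound is \textbf{Proposition 4}. For the lower bound, let $\nu=(m_0-1)^2$. We have $\Var(r_0^2/\sigma^2)\le3(1+\nu)^k$ and, for $t\ge1$,
\[
\frac{\Cov(r_0^2,r_t^2)}{\sigma^4}=\prod_{j=1}^k\{1+\nu(1-\gamma_j)^t\}-1\le\sum_{j=1}^k\nu(1-\gamma_j)^t(1+\nu)^{k-j}.
\]
Summing over $t$ and using $1+\nu\le b$ gives $\Var(\sum_tr_t^2/\sigma^2)\le CTkb^k$. By the proof of \textbf{Proposition 1}, the sums of the statistics \eqref{vario} have variance at most $CT$.

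With the normalizing constant $\sigma^2$ held at its true value, the mean of $r_t^2/\sigma^2$ has gradient $(1,\tfrac k2\tanh(c/2),0,0)$. The means of \eqref{vario} do not depend on $a$, and their Jacobian in $(c,\gamma,b)$ has bounded inverse. The inverse of the full Jacobian therefore has norm $O(k)$.

It follows that, for large $T$, the smallest eigenvalue of $\mathcal G_T$ is at least $c_0k^{-3}b^{-k}$. The eigenvalues of $\mathcal I_T$ are at most $Ck^4$, so $\Eff_k(\Psi)\ge c_0k^{-7}b^{-k}$.\fin

\end{document}
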